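# How Many Equilibria without Numbers? Counting Maximal-Lottery Equilibria in Context-Ordinal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium concept is informative to the extent that it narrows down play. For Nash equilibrium, a generic two-player game has at most one totally mixed solution, and McKelvey and McLennan found the sharp bound for any number of players. We ask the same question about context-ordinal games, in which players rank their actions and respond by applying a voting rule, here maximal lotteries. Allowing stochastic votes, we determine the maximum number of regular totally mixed equilibria in every format. It is the number of multiset *desarrangements*, words whose longest weakly increasing prefix has even length. For two players with $m$ actions, this is asymptotic to $4^m/(9\sqrt{\pi m})$, exponentially more than the total number of Nash equilibria of any nondegenerate bimatrix game of that size. We also prove a generic oddness theorem, show that $n$-player games with Gaussian margins have $((1+\sqrt n)/2)^{nm+O(m^{2/3})}$ equilibria in expectation, and construct exponentially many regular totally mixed equilibria from deterministic strict rankings.

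## 1 Introduction

Equilibrium analysis aims to turn players' incentives into a short list of predictions. Gemp, Qian, Lanctot and Larson [1] recently extended it to players who have no utilities. Each joint action of the co-players induces a ranking of one's own actions. A mixed profile therefore induces an electorate, and a voting rule selects the response.

Positional rules such as Borda reduce this model to an ordinary normal-form game. Maximal lotteries, the rule used in [1] to test whether human voters play an equilibrium, do not. They also look decisive, since a generic electorate has exactly one maximal lottery. How many equilibria can arise when two such players face each other?

**Example 1.** Give each player three actions. For $w\in\mathbb R^3$, let $[w]$ be the skew-symmetric matrix with $[w]z=w\times z$. Suppose that, up to scale, player 1's majority margins against $y$ are $[Ay]$ and player 2's against $x$ are $[x]$, where

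$$A=\begin{pmatrix}7&-1&-5\\4&0&-4\\5&1&-7\end{pmatrix}.$$

A totally mixed profile is an equilibrium exactly when $Ay\times x=0$ and $x\times y=0$, that is, when $x=y$ is an eigenvector of $A$. There are three: $\frac14(2,1,1)$, $\frac14(1,2,1)$ and $\frac14(1,1,2)$, with eigenvalues $4$, $0$ and $-4$. All three survive small perturbations of the votes.

No bimatrix game behaves this way, because its totally mixed equilibria form a convex set. The difference is that an expected-utility player's equations involve only the co-players' strategies, whereas a maximal-lottery player's equations also involve their own.

We work out the consequences. Section 3 gives the exact maximum number of regular totally mixed equilibria for all numbers of players and actions. The main difficulty is to make every complex solution of the equilibrium equations real while keeping the margins skew-symmetric. Section 4 shows that exponential multiplicity persists in expectation for random margins, and in the worst case for deterministic votes. Proofs are in the appendices.

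## 2 Background & Related Work

We first recall the model and then the counting results that we build on.

### 2.1 Context-Ordinal Games and Maximal Lotteries

Player $i\in\{1,\dots,n\}$ has actions $\mathcal A_i=\{0,\dots,d_i\}$. We call $d=(d_1,\dots,d_n)$ the *format*, and write $|d|=\sum_i d_i$ and $\binom{|d|}{d}=|d|!/\prod_i d_i!$.

A context-ordinal game (COG) assigns to every context $c\in\mathcal A_{-i}$ a vote, which is a ranking of $\mathcal A_i$. As in [1, Def. 3 and Sec. 5.2], a vote may be a lottery over rankings. Its *margin matrix* is

$$M_i(c)_{ab}=\Pr[a\succ b]-\Pr[b\succ a].$$

Extend $M_i$ multilinearly to mixed profiles and set $F_i(x)=M_i(x_{-i})\,x_i$. Skew-symmetry gives

$$x_i^\top F_i(x)=0. \tag{1}$$

A strategy $x_i$ is a *maximal lottery* [2, 3] against $x_{-i}$ if no action beats it in expected margin. Throughout, an *equilibrium* is a context-ordinal Nash equilibrium for this rule:

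$$F_i(x)\le 0\quad\text{for all } i. \tag{2}$$

By (1), equality holds in (2) on the support of $x_i$. Nash equilibrium is the special case $M_i(c)_{ab}=u_i(a,c)-u_i(b,c)$.

Let $\mathcal M_d$ be the real vector space of all families $M=(M_i(c))$ of skew-symmetric matrices. Every $M\in\mathcal M_d$ is a positive multiple of the margins of a COG, by McGarvey's construction [4]. Indeed, an even mixture of $a\succ b\succ z_1\succ\dots\succ z_k$ and $z_k\succ\dots\succ z_1\succ a\succ b$ has margin $1$ on $(a,b)$ and $0$ on all other pairs. Scaling does not affect (2), so we call every element of $\mathcal M_d$ a *game*. Null sets of games pull back to null sets of vote lotteries.

### 2.2 Counting Nash Equilibria

Almost every normal-form game has an odd number of equilibria [5, 6]. McKelvey and McLennan [7] proved that the maximum number of regular totally mixed equilibria is a count of block derangements. For $n\ge3$ players with $m$ actions, it grows as $(n-1)^{nm}$ up to polynomial factors [8]. A nondegenerate $m\times m$ bimatrix game has $O(2.6^m)$ equilibria in total [9], and a Gaussian one has about $1.325^m$ in expectation [10, 11].

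Abo, Portakal and Sodomaco [12] treat the Nash equations as a section of a vector bundle, and we use the same viewpoint. The idea of building extremal examples from products of linear forms comes from [7]. Skew-symmetry prevents us from choosing the equations freely, so that construction does not apply directly.

### 2.3 Skew-Symmetric Preferences

For a single electorate, a unique maximal lottery has odd support [13, 14]. Under sign-symmetric random margins, each odd support has the same probability [14]. Our counts reduce to these facts when $n=1$.

Fishburn and Rosenthal [15] prove existence of equilibria for skew-symmetric bilinear preferences over outcome lotteries. Gemp et al. [1, Appx. D.2] observe that a two-player equilibrium with known support solves a system of quadratic equations. We know of no earlier count of its solutions.

## 3 Counting Context-Ordinal Equilibria

Degenerate games can have continua of equilibria. As in [6, 7], we count the regular ones.

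**Definition 1 (Regular Equilibrium).** An equilibrium $x$ with supports $S_i$ is *regular* if:

1. $F_{i,a}(x)<0$ for all $i$ and all $a\notin S_i$;
2. the map $(F_{i,a})_{i,\,a\in S_i}$, restricted to $\prod_i\Delta^{S_i}$, has injective derivative at $x$.

**Theorem 1.** *In almost every game, all equilibria are regular, and their number is finite and odd.*

### 3.1 The Maximum Number of Totally Mixed Equilibria

**Definition 2 (Desarrangement).** A word over $\{1,\dots,n\}$ is a *desarrangement* if its longest weakly increasing prefix has even length. Let $N(d)$ be the number of desarrangements with $d_i$ copies of each letter $i$.

For permutations, this is Désarménien's notion [16] with the alphabet reversed. For $d=(2,2)$, the desarrangements are $1122$, $1212$ and $2211$, matching the three equilibria of Example 1.

**Theorem 2.** *Every game of format $d$ has at most $N(d)$ regular totally mixed equilibria. A nonempty open set of games has exactly $N(d)$ totally mixed equilibria, all regular. Moreover,*

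$$\sum_d N(d)\,t_1^{d_1}\cdots t_n^{d_n}=\frac{1}{(1-t_1-\dots-t_n)\prod_{i}(1+t_i)}. \tag{3}$$

The proof discards one equation per player. By (1), a solution of the remaining system solves either the game or a game with some actions deleted. We construct tridiagonal margins for which this system is close to a system of products of linear forms. That one construction yields both the count and the reality of all solutions.

| actions | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| **2** | 1 | 1 | 2 | 2 | 3 |
| **3** | 1 | 3 | 4 | 7 | 9 |
| **4** | 2 | 4 | 9 | 15 | 25 |
| **5** | 2 | 7 | 15 | 31 | 55 |
| **6** | 3 | 9 | 25 | 55 | 111 |

*Table 1: The maximum in Theorem 2 for two players. For generic bimatrix games, the corresponding table is the identity matrix.*

For three players with three actions each, the maximum is $37$, against $10$ for Nash equilibrium.

### 3.2 Growth and Algebraic Degree

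**Corollary 1.** *For fixed $n\ge2$, with $m\to\infty$ actions per player,*

$$N(m-1,\dots,m-1)\sim\Big(\frac n{n+1}\Big)^{n}\frac{(n(m-1))!}{((m-1)!)^n}.$$

*For $n=2$, this is asymptotic to $4^m/(9\sqrt{\pi m})$.*

Thus the classical growth rate $(n-1)^{nm}$ becomes $n^{nm}$. The same number measures the algebraic difficulty of the known-support problem in [1].

**Corollary 2.** *In a dense set of games with rational margins, the coordinates of every totally mixed equilibrium generate a number field of degree exactly $N(d)$.*

In contrast, the equilibria of a nondegenerate rational bimatrix game are rational.

## 4 Random and Deterministic Votes

The extremal games of Theorem 2 use finely tuned lotteries. We now remove the tuning, and then the lotteries.

### 4.1 Random Margins

A *Gaussian game* has independent standard normal entries $M_i(c)_{ab}$ for $a<b$.

**Theorem 3.** *Fix $n\ge2$. All implied constants depend only on $n$.*

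*(a) Consider supports of sizes $k_i+1$, with at least two $k_i$ positive. The expected number of equilibria with these supports in a Gaussian game of format $d$ is*

$$2^{-|d|}\binom{|k|}{k}^{1/2}e^{O(|k|^{2/3})}.$$

*(b) With $m$ actions per player, the expected total number of equilibria is*

$$\Big(\frac{1+\sqrt n}{2}\Big)^{nm}e^{O(m^{2/3})}.$$

For two players, this grows as $((3+2\sqrt2)/4)^m\approx1.457^m$, faster than the $1.325^m$ of Gaussian bimatrix games.

### 4.2 Deterministic Strict Rankings

**Theorem 4.** *There is an absolute constant $K$ with the following property. For every odd $L\ge3$, some two-player COG with $3KL$ actions per player, in which every vote is a single strict ranking, has at least $3^L$ regular totally mixed equilibria.*

Together with Theorem 2, this shows that the deterministic maximum is $2^{\Theta(m)}$ along these action counts $m$.

## 5 Conclusion

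Maximal lotteries generically select one response to an electorate, yet two players using them can have exponentially many regular equilibria on a single support. We determined this number exactly, along with the exponential growth rate of the expected total for Gaussian margins.

We have not determined the best exponential base for deterministic votes, or the maximum summed over all supports, which is also open for bimatrix games. Theorem 3 concerns expectations, and does not assert that a typical game has that many equilibria.

## Appendix A: Generic Games

### A.1 Complex Solutions

Let $\mathbb P=\prod_i\mathbb P^{d_i}(\mathbb C)$. Each $F_{i,a}$ is linear in every $x_j$, so the set $Z(M)=\{x\in\mathbb P:F(x)=0\}$ is well defined.

In a chart where $x_{i,b_i}=1$ for all $i$, identity (1) shows that $Z(M)$ is cut out by the $|d|$ equations $F_{i,a}=0$ with $a\ne b_i$. Call a zero *simple* if their Jacobian is invertible there. By (1), this is equivalent to injectivity of the derivative of $F$, so it does not depend on the chart. The regular totally mixed equilibria are exactly the simple zeros with positive coordinates.

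**Lemma 1.** *There are an integer $N^*(d)\ge0$ and a nonempty Zariski-open set $U_d\subseteq\mathcal M_d\otimes\mathbb C$ such that every $M\in U_d$ has exactly $N^*(d)$ zeros. These zeros are simple and have no vanishing coordinate. No game has more than $N^*(d)$ simple zeros.*

*Proof.* Fix $x$. We claim that the linear map $M\mapsto F(x)$ is onto the $|d|$-dimensional space $\bigoplus_i\{w:x_i^\top w=0\}$. Given such a $w$ for player $i$, choose $v$ with $v^\top x_i=1$ and linear forms $\phi_j$ with $\phi_j(x_j)=1$. Then

$$M_i(y_{-i})=(wv^\top-vw^\top)\prod_{j\ne i}\phi_j(y_j)$$

gives $F_i(x)=w$.

Hence $\mathcal I=\{(M,x):x\in Z(M)\}$ is a vector bundle over $\mathbb P$. It is smooth and irreducible, of dimension $\dim\mathcal M_d$. The projection $\pi(M,x)=M$ is proper, and it is a local isomorphism exactly where $x$ is simple.

By generic smoothness, the image of the non-simple locus is a proper closed subvariety. So is the image of the locus where a coordinate of $x$ vanishes, since that locus has smaller dimension. Let $U_d$ be the complement of both images. Over this connected set, $\pi$ is a finite covering, possibly empty. Let $N^*(d)$ be its degree.

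Simple zeros persist under perturbation and $U_d$ is dense, which gives the last claim. ∎

The set $U_d$ contains almost every real game.

### A.2 Proof of Theorem 1

For supports $S=(S_i)$, let $M^S$ be the game restricted to these actions. A profile with support $S$ is an equilibrium exactly when it is a zero of $M^S$ and $F_{i,a}(x)\le0$ for all $a\notin S_i$.

For almost every $M$, Lemma 1 applies to every $M^S$. Fix $M^S$ and one of its finitely many positive zeros $x$. For $a\notin S_i$,

$$F_{i,a}(x)=\sum_{b\in S_i}\sum_{c\in S_{-i}}M_i(c)_{ab}\,x_{i,b}\,x_{-i}(c) \tag{4}$$

is a nonzero linear form in entries that do not belong to $M^S$. By Fubini's theorem, it is nonzero for almost every $M$. This proves finiteness and regularity.

For parity, let $X$ be the product of the strategy simplices. On its affine hull, define $\Phi(w)=\Pi_X(w+F(w))$, where $\Pi_X$ is Euclidean projection. The fixed points are the $x\in X$ with $(z-x)^\top F(x)\le0$ for all $z\in X$. By (1), these are the equilibria. Since $\Phi$ has bounded image, their indices sum to $1$.

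Let $x$ be a regular equilibrium with support $S$. The vector $x+F(x)$ is positive on $S$ and negative off $S$. Near $x$, therefore, $\Phi(w)$ is the orthogonal projection of $w+F(w)$ onto the affine hull of the face $S$.

Suppose $D\Phi(x)v=v$. Then $v$ is tangent to that face, and $DF_i(x)v$ is constant on $S_i$ for each $i$. Differentiating (1) gives

$$x_i^\top DF_i(x)v=-v_i^\top F_i(x)=0,$$

so these constants vanish. Regularity gives $v=0$. Every index is thus $\pm1$, and the number of equilibria is odd. ∎

## Appendix B: The Maximum Number of Equilibria

### B.1 Discarding One Equation per Player

Define

$$Q(M)=\{x\in\mathbb P:F_{i,a}(x)=0\text{ for all } i \text{ and } 1\le a\le d_i\}.$$

For $T\subseteq\{i:d_i\ge1\}$, let $M^{-T}$ be the game obtained by deleting action $0$ of each player in $T$. It has format $d-\mathbf 1_T$. We regard its zeros as points of $\mathbb P$ with $x_{i,0}=0$ for $i\in T$.

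**Lemma 2.** *If $M^{-T}\in U_{d-\mathbf 1_T}$ for every $T$, then $Q(M)$ is the disjoint union of the sets $Z(M^{-T})$.*

*Proof.* Each $Z(M^{-T})$ lies in $Q(M)$. By Lemma 1, its points satisfy $\{i:x_{i,0}=0\}=T$, so these sets are disjoint.

Conversely, let $x\in Q(M)$ and $T=\{i:x_{i,0}=0\}$. Identity (1) gives $x_{i,0}F_{i,0}(x)=0$. Hence $F_{i,0}(x)=0$ for $i\notin T$, and $x\in Z(M^{-T})$. ∎

**Lemma 3.** *For a nonempty open set of real games, $Q(M)$ consists of exactly $\binom{|d|}{d}$ points, all real.*

*Proof.* Let $E=\{(i,a):1\le a\le d_i\}$. For each player $j$, choose real linear forms $\lambda_{e,j}(x_j)$, indexed by $e\in E$, such that:

- $\lambda_{(j,a),j}(x_j)=x_{j,a-1}$;
- any $d_j+1$ or fewer of the forms are linearly independent.

The prescribed forms are independent, and the others can be added one at a time while avoiding finitely many proper subspaces. Put $G_e(x)=\prod_j\lambda_{e,j}(x_j)$.

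At a common zero of the $G_e$, the sets $E_j=\{e:\lambda_{e,j}(x_j)=0\}$ cover $E$ and satisfy $|E_j|\le d_j$. Since $|E|=|d|$, they partition $E$, with $|E_j|=d_j$. Conversely, each such ordered partition determines exactly one zero, which is real.

At this zero, the differential of $G_e$ for $e\in E_j$ is a nonzero multiple of that of $\lambda_{e,j}$. The Jacobian is therefore block diagonal and invertible. So $G$ has exactly $\binom{|d|}{d}$ zeros, all real and simple.

Every real multilinear system sufficiently close to $G$ also has exactly that many zeros, all real. By compactness of $\mathbb P$, its zeros lie in small conjugation-invariant neighborhoods of those of $G$. By the implicit function theorem, each neighborhood contains exactly one, which must equal its conjugate.

It remains to approximate $G$ using skew-symmetric margins. Put $\ell_{i,a}(x_{-i})=\prod_{j\ne i}\lambda_{(i,a),j}(x_j)$. Define a tridiagonal game $M^\varepsilon$ by

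$$M_i^\varepsilon(x_{-i})_{a,a-1}=-M_i^\varepsilon(x_{-i})_{a-1,a}=\varepsilon^a\ell_{i,a}(x_{-i}),\qquad 1\le a\le d_i,$$

with all other entries zero. For this game,

$$\varepsilon^{-a}F_{i,a}(x)=G_{(i,a)}(x)-\varepsilon\,\ell_{i,a+1}(x_{-i})\,x_{i,a+1},$$

where the last term is absent if $a=d_i$. Fix a small $\varepsilon>0$. For every real $M$ in a small neighborhood of $M^\varepsilon$, the system $(\varepsilon^{-a}F_{i,a})_{(i,a)\in E}$ is close to $G$. ∎

### B.2 Proof of Theorem 2

**The count.** Choose $M$ in the open set of Lemma 3 that also satisfies the hypothesis of Lemma 2. Then

$$\sum_{T}N^*(d-\mathbf 1_T)=\binom{|d|}{d}.$$

This holds in every format, so $N^*$ has the generating function on the right of (3).

To identify its coefficients, let $t^w$ be the product of the variables indexed by the letters of a word $w$. Then

$$\prod_i\frac1{1+t_i}=\sum_{u\text{ weakly increasing}}(-1)^{|u|}t^u,\qquad \frac1{1-\sum_it_i}=\sum_v t^v,$$

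where $v$ ranges over all words. Multiply these series and group terms by the concatenation $w=uv$. If the longest weakly increasing prefix of $w$ has length $h$, then $w$ receives weight $\sum_{s=0}^h(-1)^s$. This is $1$ for even $h$ and $0$ for odd $h$.

Hence $N^*=N$. This proves (3), and Lemma 1 gives the upper bound.

**Attainment.** For the chosen $M$, all $N(d)$ zeros are simple, and they are real because $Z(M)\subseteq Q(M)$. We move them into the positive orthants.

For each $i$, choose a real linear form $\phi_i$ that is nonzero on the $i$th component of every zero. Scale those components so that $\phi_i=1$ on them. Extend $\phi_i$ to a basis $\phi_i,\psi_{i,1},\dots,\psi_{i,d_i}$ of linear forms. For small $\delta>0$, the invertible map

$$g_i=(\phi_i,\ \phi_i+\delta\psi_{i,1},\ \dots,\ \phi_i+\delta\psi_{i,d_i})$$

sends all these components to positive vectors. Define

$$M_i'(y_{-i})=g_i^{-\top}M_i\big((g_j^{-1}y_j)_{j\ne i}\big)\,g_i^{-1}. \tag{5}$$

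This is a game, and $F_i'(gx)=g_i^{-\top}F_i(x)$. It therefore has $N(d)$ simple positive zeros, which persist in a neighborhood of $M'$. Intersecting that neighborhood with $U_d$ gives the required open set. ∎

### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* Among words with $m-1$ copies of each letter, let $p_s$ be the fraction having a weakly increasing prefix of length $s$. The fraction of desarrangements is $\sum_s(-1)^sp_s$.

The sequence $p_s$ is nonincreasing. For fixed $s$, it tends to $\binom{n+s-1}{s}n^{-s}$ as $m\to\infty$, and these limits tend to $0$ with $s$. The alternating-series error bound therefore allows us to pass to the limit term by term. The result is $(1+1/n)^{-n}$. Stirling's formula gives the case $n=2$. ∎

*Proof of Corollary 2.* Assume $N(d)\ge1$, since otherwise games in $U_d$ have no totally mixed equilibrium. The covering $\pi^{-1}(U_d)\to U_d$ is defined over $\mathbb Q$, is irreducible, and has degree $N(d)$.

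By Hilbert's irreducibility theorem [17, Ch. 3], the rational points whose fiber is a single Galois orbit are dense in $\mathcal M_d$. For such a game, every zero is defined over a field of degree exactly $N(d)$. At a totally mixed equilibrium, the probabilities generate that field. ∎

See [18] for a related degree result on Nash equilibria of many-player binary games.

## Appendix C: Gaussian Games

### C.1 Reduction to a Random Determinant

The reduction follows the pattern of [10, 14]. Let $R(k)$ be the expected number of real zeros of a Gaussian game of format $k$, and put $r=|k|$.

Let $J$ be an $r\times r$ matrix whose indices are partitioned into blocks $B_i$ of sizes $k_i$. Its diagonal blocks are skew-symmetric. Subject to that constraint, its entries are independent standard normals.

**Lemma 4.** *The expected number of equilibria with given supports of sizes $k_i+1$ is $2^{-|d|}R(k)$. Moreover,*

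$$R(k)=\mathbb E|\det J|\prod_i\gamma(k_i),\qquad \gamma(s)=\frac{\sqrt\pi}{2^{s/2}\,\Gamma(\frac{s+1}2)}.$$

*Proof.* The law of a Gaussian game is invariant under (5) when the $g_i$ are orthogonal. Coordinate sign changes permute the $2^r$ orthants of the real product of projective spaces transitively. Almost surely, no zero lies on their boundaries. Thus $M^S$ has $2^{-r}R(k)$ positive zeros in expectation.

Given $M^S$ and one such zero, the $|d|-r$ quantities (4) are independent, nondegenerate, centered Gaussians. They are all negative with probability $2^{-(|d|-r)}$. This proves the first claim.

For the second, identity (1) makes $F$ a tangent vector field on the product of unit spheres $\Sigma=\prod_i\mathbb S^{k_i}$. Its zeros are almost surely simple. The Kac–Rice formula [19, Thm. 6.2], applied in charts, expresses their expected number as

$$\int_\Sigma p_{F(x)}(0)\;\mathbb E\big[\,|\det DF(x)|\ \big|\ F(x)=0\,\big]\,dx,$$

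where $p_{F(x)}$ is the density of $F(x)$ on the tangent space. By invariance, the integrand is constant.

Evaluate it at the profile where everyone plays action $0$. For $a,b\ge1$:

- the value of $F_{i,a}$ is $M_i(\mathbf 0)_{a0}$;
- its derivative in $x_{i,b}$ is $M_i(\mathbf 0)_{ab}$;
- its derivative in $x_{j,b}$, for $j\neq i$, is $M_i(c)_{a0}$, where $c_j=b$ and the other entries of $c$ are $0$.

The value is therefore standard normal in $\mathbb R^r$, and is independent of the derivative, which has the law of $J$. The integral equals $\operatorname{vol}(\Sigma)(2\pi)^{-r/2}\mathbb E|\det J|$. Each real projective zero lifts to $2^n$ points of $\Sigma$, and dividing by $2^n$ gives the formula. ∎

### C.2 Estimating the Determinant

Put $\kappa=\prod_i(k_i+1)$.

**Lemma 5.** *For all index sets with $|I|=|I'|$, we have $\mathbb E(\det J_{I,I'})^2\le\kappa\,|I|!$. If at least two blocks are nonempty, then $\mathbb E(\det J)^2\ge(r-1)!$.*

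*Proof.* View a bijection from $I$ to $I'$ as a disjoint union of directed cycles and directed paths from $I\setminus I'$ to $I'\setminus I$. Call a cycle *internal* if it lies within one block.

Group the determinant expansion by the set $V$ covered by internal cycles and by the remaining bijection $\sigma:I\setminus V\to I'\setminus V$, which has no internal cycle. This gives

$$\det J_{I,I'}=\sum_{(V,\sigma)}\pm\prod_i\det J_{V\cap B_i,\,V\cap B_i}\prod_{a\in I\setminus V}J_{a,\sigma(a)}. \tag{6}$$

We claim that distinct summands are orthogonal in $L^2$. Two monomials have nonzero inner product only if the same independent variables occur in them to odd powers. In a nonzero monomial, the only repeated variables come from internal 2-cycles. The remaining variables determine all other components as undirected graphs. A path is oriented by its endpoint in $I\setminus I'$. A non-internal cycle is oriented by any arc between different blocks, because there $J_{ab}$ and $J_{ba}$ are different variables. So the odd-power variables determine $\sigma$, and hence $V$. This proves the claim.

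Let $f(s)$ be the second moment of the determinant of an $s\times s$ skew-symmetric Gaussian matrix. Then $f(0)=1$ and $f(1)=0$. For $s\ge2$, rotate the first row onto the second coordinate. The determinant becomes a $\chi^2_{s-1}$ variable times an independent determinant of the same kind and of size $s-2$. Hence

$$f(s)=(s-1)(s+1)f(s-2),\qquad\text{so}\qquad f(s)\le(s+1)!.$$

The variables along $\sigma$ are distinct and independent of those within $V$. By orthogonality,

$$\mathbb E(\det J_{I,I'})^2=\sum_{(V,\sigma)}\prod_if(|V\cap B_i|)\le\kappa\sum_{(V,\sigma)}\prod_i|V\cap B_i|!=\kappa\,|I|!.$$

The last equality counts all bijections from $I$ to $I'$.

If two blocks are nonempty, none of the $(r-1)!$ cycles of length $r$ is internal. Each contributes $1$ to $\mathbb E(\det J)^2$. ∎

**Lemma 6.** *We have $\mathbb E|\det J|\le\sqrt{\kappa\,r!}$. If at least two blocks are nonempty, then also*

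$$\mathbb E|\det J|\ge\frac{\sqrt{r!}}{\kappa\,r^{3/2}\,e^{4r^{2/3}}}.$$

*Proof.* The upper bound follows from Lemma 5 and Cauchy–Schwarz. For the lower bound, we control the fourth moment through a regularized determinant, a device also used in [20].

Let $\tau=r^{1/3}$ and $h=\log\det(J^\top J+\tau\,\mathrm{Id})$. Cauchy–Binet and Lemma 5 give

$$\mathbb Ee^h\le\kappa\sum_{s=0}^r\tau^s\binom rs^2(r-s)!\le\kappa\,r!\sum_{s\ge0}\frac{(\tau r)^s}{(s!)^2}\le\kappa\,r!\,e^{2r^{2/3}}.$$

The gradient of $h$ in $J$ is $2J(J^\top J+\tau\,\mathrm{Id})^{-1}$, whose singular values are at most $\tau^{-1/2}$. The matrix $J$ is a $\sqrt2$-Lipschitz function of its independent entries in the Frobenius norm. So $h$ is $\Lambda$-Lipschitz in those entries, with $\Lambda^2=2r/\tau=2r^{2/3}$.

Gaussian concentration [21, Thm. 5.5] states that $\mathbb Ee^{\theta(h-\mathbb Eh)}\le e^{\theta^2\Lambda^2/2}$. Taking $\theta=2$ and using Jensen's inequality,

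$$\mathbb E(\det J)^4\le\mathbb Ee^{2h}\le(\mathbb Ee^h)^2e^{4r^{2/3}}\le\kappa^2(r!)^2e^{8r^{2/3}}.$$

Finally, Hölder's inequality gives

$$\mathbb E|\det J|\ge\frac{\big(\mathbb E(\det J)^2\big)^{3/2}}{\big(\mathbb E(\det J)^4\big)^{1/2}}.$$

Substituting the lower bound from Lemma 5 completes the proof. ∎

### C.3 Proof of Theorem 3

Stirling's formula gives $\gamma(s)^2s!=\Theta(\sqrt{s+1})$, and we have $\kappa\le(r+1)^n$. Lemmas 4 and 6 now prove (a). They also show, for every $k$, that

$$R(k)\le (r+2)^{O(1)}\binom rk^{1/2}\le (r+2)^{O(1)}n^{r/2}.$$

With $m$ actions per player, the expected total is

$$2^{-n(m-1)}\sum_kR(k)\prod_i\binom m{k_i+1}\ \le\ m^{O(1)}\,2^{-nm}(1+\sqrt n)^{nm}.$$

For the lower bound, choose $s$ maximizing $\binom ms n^{s/2}$. This maximum is at least $(1+\sqrt n)^m/(m+1)$, and $s\ge2$ for large $m$. Keep only the term $k=(s-1,\dots,s-1)$. Its multinomial coefficient is the largest of order $r$, so it is at least $n^r/(r+1)^n$. Part (a) gives the matching bound in (b). ∎

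## Appendix D: Deterministic Votes

### D.1 Two Building Blocks

For odd $K\ge3$, the *cyclic game* has action set $\mathbb Z_K$ for both players. Against action $k$, each player votes

$$k\succ k+1\succ\dots\succ k-1.$$

Let $C(y)$ be the margin matrix against $y$, and let $u$ be the uniform distribution.

**Lemma 7.** *The kernel of $C(u)$ is spanned by $u$, and $(u,u)$ is a regular equilibrium of the cyclic game.*

*Proof.* For $1\le s<K$, we have $C(u)_{a,a+s}=1-2s/K$. In particular, $C(u)u=0$. For $0\le s<K$, we have $(C(k)u)_{k+s}=(K-1-2s)/K$.

Let $\omega\ne1$ be a $K$th root of unity and put $v=(\omega^a)_a$. Using $\sum_{s=0}^{K-1}s\omega^s=K/(\omega-1)$, we obtain

$$C(u)v=\alpha v,\qquad C(v)u=\beta v,\qquad \alpha=\frac{1+\omega}{1-\omega},\qquad\beta=\frac{-2\omega}{1-\omega}.$$

Since $K$ is odd, $\alpha\ne0$, which proves the first claim.

These vectors $v$ span the complexified tangent space of the simplex. On each mode, the derivative of $F$ at $(u,u)$ acts by $\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}$. This matrix is invertible because $|\alpha|<|\beta|$. ∎

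Next, suppose that actions are pairs $(j,a)$ and that every ranking lists each block $j$ contiguously. Write a totally mixed strategy as $x_{j,a}=p_j\xi_{j,a}$, where $p$ and each $\xi_j$ are distributions. Against $y$, let $O(y)$ be the margin matrix between blocks, and $I_j(y)$ the margin matrix within block $j$. The next lemma is a version of composition consistency [3] that also tracks regularity.

**Lemma 8.** *The totally mixed equilibria are the solutions of $O(y)p=0$ and $I_j(y)\xi_j=0$ for all $j$, imposed for both players. Such an equilibrium is regular exactly when this system has injective derivative on the product of simplices containing the variables $p$ and $\xi_j$ of both players.*

*Proof.* We have

$$F_{(j,a)}=(Op)_j+p_j(I_j\xi_j)_a,\qquad \sum_a\xi_{j,a}F_{(j,a)}=(Op)_j.$$

Since $p_j>0$, each system is obtained from the other by multiplication with a smooth matrix. They therefore have the same zeros, and their derivatives have the same kernel at those zeros. The change of variables from $x$ to $(p,\xi)$ is a diffeomorphism. ∎

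### D.2 Proof of Theorem 4

**Step 1: a base game.** By Theorem 2, some $3\times3$ game has three regular totally mixed equilibria. Realize it with lotteries over strict rankings. For a sufficiently large odd $K$, round the probabilities to multiples of $1/K$. The three regular equilibria persist. Call the resulting game $\Gamma$, and fix $K$.

**Step 2: $L$ copies.** Define $\Gamma_L$ on the actions $\mathbb Z_L\times\{0,1,2\}$. Against $(j',b)$, a player:

- orders the blocks as in the cyclic game on $\mathbb Z_L$ against $j'$;
- orders block $j'$ by their lottery in $\Gamma$ against $b$;
- orders each other block $j$ as $0\succ1\succ2$ if $j-j'\in\{1,\dots,(L-1)/2\}$ modulo $L$, and in reverse otherwise.

All probabilities remain multiples of $1/K$. Write the two strategies as $(p,\xi)$ and $(q,\eta)$. For player 1,

$$O=C(q),\qquad I_j=q_jM_1^\Gamma(\eta_j)+s_j(q)B,$$

where $B$ is the margin matrix of $0\succ1\succ2$, and $s_j$ is linear with $s_j(u)=0$. The formulas for player 2 are analogous.

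Take $p=q=u$. For each $j$, let $(\xi_j,\eta_j)$ be any of the three equilibria of $\Gamma$. By Lemma 8, this gives $3^L$ totally mixed equilibria.

To check regularity, consider a tangent vector in the kernel of the derivative. The between-block equations and Lemma 7 force $\delta p=\delta q=0$. The equations for block $j$ then reduce to the linearization of $\Gamma$, scaled by $1/L$. Hence $\delta\xi_j=\delta\eta_j=0$.

**Step 3: removing the lotteries.** Write each vote of $\Gamma_L$ as the uniform distribution on a list of $K$ strict rankings, indexed by $\mathbb Z_K$. Replace each action $c$ by a block $\{c\}\times\mathbb Z_K$. Against $(c',k)$, a player:

- orders the blocks by the $k$th ranking in their list for $c'$;
- orders each block as in the cyclic game on $\mathbb Z_K$ against $k$.

This game has $3KL$ actions per player, and every vote is a single strict ranking.

Again write the strategies as $(p,\xi)$ and $(q,\eta)$. Put $\bar\xi=\sum_cp_c\xi_c$ and $\bar\eta=\sum_cq_c\eta_c$. Player 1's within-block margins are $C(\bar\eta)$, and player 2's are $C(\bar\xi)$. When all $\xi_c=\eta_c=u$, the between-block margins are those of $\Gamma_L$. Each equilibrium $(p,q)$ from Step 2 therefore lifts to a totally mixed equilibrium.

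For regularity, consider a kernel vector at this lift. Because all conditional distributions are uniform,

$$\delta\bar\xi=\sum_cp_c\,\delta\xi_c,\qquad\delta\bar\eta=\sum_cq_c\,\delta\eta_c.$$

The linearized within-block equations are

$$C(u)\,\delta\xi_c+C(\delta\bar\eta)u=0,\qquad C(u)\,\delta\eta_c+C(\delta\bar\xi)u=0.$$

Average them with weights $p_c$ and $q_c$, respectively. Regularity of the cyclic game gives $\delta\bar\xi=\delta\bar\eta=0$. Each $\delta\xi_c$ and $\delta\eta_c$ now lies in the kernel of $C(u)$ and has coordinate sum zero, so it vanishes by Lemma 7.

The between-block equations then reduce to the linearization of $\Gamma_L$, which gives $\delta p=\delta q=0$. All $3^L$ lifted equilibria are regular. ∎
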